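# Exact Bellman inequalities for memoryless decentralized control of regular nonlinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Programming approach to Approximate Dynamic Programming yields decentralized policies when the Q-function is separable, but its lower bounds concern the centralized problem. We add a price of information to the Bellman inequality and obtain lower bounds on the cost of the best memoryless policy with communication radius $r$. The setting is a nonlinear, input-constrained network of polynomial growth on Borel state spaces, with transition densities that are bounded above and below and smooth in the input. We call the network *regular* if its centralized optimal policy decays in space and forgets local perturbations, and its optimal Q-function is diagonally dominant in the input. For regular networks, the bound with a suitable reference policy is exact once $r$ exceeds a threshold independent of the number of agents, the horizon and the discount factor. The optimal decentralized policy is then unique and is greedy for a separable Q-function. An iteration started from the truncated centralized solution converges to it geometrically. For an explicit class of weakly coupled networks this holds at every radius. In general, the problem for regular networks is NP-hard at radius zero.

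## I. Introduction

Dynamic Programming (DP) characterizes optimal control when one decision maker observes the whole state. Its Linear Programming (LP) form [1]–[3] also supplies certificates, since every solution of the Bellman inequality bounds the optimal cost from below. Cogill, Rotkowitz, Van Roy and Lall [4] observed that a separable Q-function has a decentralized greedy policy. Beuchat, Georghiou and Lygeros [5] carried this design to continuous spaces and tested it with varying communication radius. As they point out, their lower bounds are bounds on the centralized cost. A gap between such a bound and the online performance may be due to a poor policy or to the missing information, and the LP cannot tell which.

The obstacle is signalling. An agent can use its input to change what another agent infers, which makes the problem non-convex [6] and hard in general [7]. The classical exact results rely on the information structure: static teams [8], partial nestedness [9], or quadratic invariance [10]. Lin and Bitar [11] obtain lower bounds by relaxing the information structure. Srikant and Başar [12] give asymptotic solutions for weakly coupled two-agent teams, and Lu and Li [13] study exact optimality of linear control in Witsenhausen's problem. For large networks, spatial decay gives approximate stationary points [14], and policies whose loss against the centralized optimum decreases with the radius [15], [16]. These results do not identify the optimal policy at a given radius.

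This paper identifies that policy, and certifies it by a Bellman inequality, for a class of nonlinear networks with no nestedness condition. All results concern memoryless policies and the noisy, locally interacting systems of Assumption 1. The contributions are:

- We give an LP whose value bounds the *decentralized* optimum from below, for every radius and every mixing reference policy (Theorem 4.2).
- For regular networks (Assumption 2), we prove that the gap closes beyond a radius independent of size, horizon and discount factor. We also construct the globally optimal decentralized policy (Theorem 4.3). With finite state spaces and the centralized solution available, it can be approximated in randomized polynomial time at fixed radius (Corollary 4.4).
- We give conditions on the problem data under which every radius suffices (Theorem 5.1). We also show that regularity alone leaves the problem NP-hard (Proposition 2.1).

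**Table I.** Guarantees for control with limited communication.

| Source | Systems | Benchmark | Remaining gap |
|---|---|---|---|
| [4], [5] | General | Centralized optimum | Fitting error of the Q-function |
| [15] | Linear-quadratic networks | Centralized optimum | Exponentially small in $r$ |
| [16] | Finite, entropy-regularized networks | Centralized optimum | Polynomially small in $r$ |
| **Theorem 4.3** | **Regular nonlinear networks** | **Memoryless radius-$r$ optimum** | **Zero for $r\ge r_0$** |

Section II states the problem, and Section III introduces the LP and the iteration. Section IV gives the guarantees, and Section V treats particular problem classes. Longer proofs are in the appendices.

*Notation:* We write $\partial_j=\partial/\partial u_j$. The oscillation $\operatorname{osc}_jf$ is the supremum of the change in $f$ when only $x_j$ changes, and $[f]=\max_j\operatorname{osc}_jf$. The symbol $D_j$ stands for either $\partial_j$ or a difference between two values of $x_j$. The norm $\|\cdot\|_\infty$ is the supremum over all arguments, agents and times. All functions are Borel measurable.

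## II. Dynamic Programming Formulation

### A. Problem Formulation and Assumptions

There are $N$ agents, with an integer-valued pseudometric $d$ and balls $B(i,R)=\{j:d(i,j)\le R\}$. Agent $i$ has a state $x_i$ in a standard Borel space $\mathcal X_i$ with a reference probability measure $\mu_i$. Its input $u_i$ lies in a nondegenerate compact interval $\mathcal U_i$. Box-constrained vector inputs are represented by several agents at distance zero. The dynamics are

$$x_{i,t+1}=g_i(x_t,u_t,\xi_{i,t}),\qquad x_0\sim\nu,$$

where $g_i$ depends only on states and inputs in $B(i,1)$. The disturbances are independent of each other and of $x_0$, and identically distributed in time. The law $\nu$ is arbitrary.

A Markov policy $u_t=\pi_t(x_t)$ has online performance

$$J(\pi)=\mathbb E^\pi\sum_{t<T}\gamma^t\,l_t(x_t,u_t),\qquad l_t=\sum_m l_{m,t}.$$

Here $T\le\infty$ and $\gamma\in(0,1]$, with $\Gamma=\sum_{t<T}\gamma^t<\infty$.

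Agent $i$ observes $y_i=x_{B(i,r)}$. Let $\Pi_r$ be the set of policies $u_{i,t}=\pi_{i,t}(y_{i,t})$, and put

$$J_r=\inf_{\pi\in\Pi_r}J(\pi).$$

These are the distributed policies of [5], with time variation allowed. Private or shared randomization only mixes such policies and cannot lower $J_r$.

Fix a number $L\ge2$ and an integer $k\ge1$.

**Assumption 1 (local, noisy network).**

1. $|B(i,R)|\le L(1+R)^k$ and $\mathcal U_i\subseteq[-L,L]$.
2. The law of $g_i(x,u,\xi_i)$ has a density $p_i(\cdot|x,u)\in[1/L,L]$ with respect to $\mu_i$. The density is $C^2$ in $u$, with first and second partial derivatives bounded by $L$.
3. $\mathbb P\big(g_i(x,u,\xi_i)\ne g_i(x,u',\xi_i)\big)\le L\sum_{j\in B(i,1)}|u_j-u'_j|$.
4. Each $l_{m,t}$ is $C^2$ in $u$, is bounded by $L$, and satisfies
$$|D_il_{m,t}|\le Le^{-d(i,m)/L},\qquad |D_j\partial_il_{m,t}|\le Le^{-(d(i,m)+d(j,m))/L}.$$

Item 3 concerns only how the transition law is represented. Rejection sampling with common proposals and acceptance variables couples two bounded densities $p,p'$ with disagreement probability at most $\|p-p'\|_{L^1}$. This gives item 3 after enlarging $L$.

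### B. Bellman Equation and Regularity

Put $Pf(x,u)=\mathbb Ef(g(x,u,\xi))$. Let $V_t^\pi$ be the cost-to-go of $\pi$, and let $Q_t^\pi=l_t+\gamma PV_{t+1}^\pi$. The centralized problem has optimal cost $J^*$ and Bellman equation

$$Q_t^*=l_t+\gamma PV^*_{t+1},\qquad V_t^*(x)=\min_uQ_t^*(x,u)=Q_t^*(x,\pi_t^*(x)).$$

Value functions vanish at time $T$ if $T<\infty$. Two trajectories are *coupled* if they use the same disturbances.

**Assumption 2 (regularity).**

1. $\partial_i^2Q_t^*-\sum_{j\ne i}|\partial_i\partial_jQ_t^*|\ge1/L$ everywhere. In particular, $\pi^*$ is unique.
2. $\operatorname{osc}_j\pi^*_{i,t}\le Le^{-d(i,j)/L}$.
3. There is a positive integer $\tau\le L$ with the following property. Two coupled trajectories under $\pi^*$, started at time $t$ from states that differ at one agent, have an expected number of disagreements at most $1/2$ at time $t+\tau$, whenever $t+\tau<T$.

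This assumption involves only the centralized problem. Section V verifies it for several classes.

### C. Sources of Intractability

Two difficulties remain even when $\pi^*$ is known.

(D1) The conditional law of $x_t$ given $y_{i,t}$ depends on the earlier decisions of other agents. Hence $J$ need not be convex on $\Pi_r$.

(D2) Even with binary states, an observation can have probability exponentially small in $r^k$. The curvature of $J$ in the corresponding policy entry is equally small. The error from truncating $\pi^*$ is only exponentially small in $r$, so a direct perturbation argument fails.

The first difficulty already causes hardness.

**Proposition 2.1.** *There is a fixed $L$ for which approximating $J_0$ within $1/64$ is NP-hard among networks satisfying Assumptions 1 and 2 with $k=3$, binary states, $T=2$ and an explicitly given centralized solution.*

Appendix F contains the reduction.

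## III. Linear Program and Iteration

### A. The LP with Information Prices

**Definition 3.1.** A Markov policy $\pi$ is *mixing*, with constants $C,c>0$, if $\operatorname{osc}_j\pi_{i,t}\le Ce^{-cd(i,j)}$ and

$$\mathbb P(x_{i,s}\ne x'_{i,s})\le Ce^{-c(s-t+d(i,j))},\qquad t\le s<T,$$

for all coupled trajectories under $\pi$ started at time $t$ from states that differ only at $j$.

Write $\mathbb E_t^\pi[f|y_i]$ for the conditional expectation of $f(x_t)$. For $t\ge1$ the state has the positive density $x\mapsto\mathbb E^\pi\prod_mp_m(x_m|x_{t-1},u_{t-1})$, which defines this expectation for every $y_i$. For $t=0$ we fix one conditional law of the unobserved coordinates and use it for all policies.

With $K=k(k+1)$, define

$$\operatorname{var}_{i,R}f=\sup\{|f(x)-f(x')|:x=x'\text{ on }B(i,R)\},\qquad \langle f\rangle_i=\sup_{R\ge r}(1+R)^{K+2}\operatorname{var}_{i,R}f.$$

Take a mixing reference policy $\bar\pi\in\Pi_r$, and let $\kappa$ be the constant of Lemma 4.1 below. Let $\mathrm{LP}(\bar\pi)$ be the supremum of $\int V_0\,d\nu$ subject to

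$$
\begin{aligned}
&\hat Q_t(x,u)=q_t(x)+\sum_i\hat Q_{i,t}(y_i,u_i),\qquad V_t(x)\le\hat Q_t(x,u),\\
&\hat Q_t(x,u)\le l_t(x,u)+\gamma PV_{t+1}(x,u)-\lambda_t(x)^\top(u-\bar\pi_t(x))-\kappa\zeta\,|u-\bar\pi_t(x)|^2,\\
&\mathbb E_t^{\bar\pi}[\lambda_{i,t}|y_i]=0,\qquad\langle\lambda_{i,t}\rangle_i\le\zeta,
\end{aligned}\tag{1}
$$

for all $x,u,i,t$. The variables are the scalar $\zeta\ge0$ and the uniformly bounded functions $V_t,q_t,\hat Q_{i,t},\lambda_t$. Every constraint is a family of linear equalities or inequalities.

Setting $\lambda=0$ and $\zeta=0$ gives a time-varying form of the separable Bellman inequality in [4], [5]. The price $\lambda$ is analogous to the multipliers of nonanticipativity constraints [17] and to information relaxation penalties [18]. Here its conditional mean vanishes only under $\bar\pi$. The quadratic term pays for the bias that another policy can create by signalling.

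### B. Iteration on Separable Q-functions

Put $z^\pi_{i,t}(x)=\partial_iQ_t^\pi(x,\pi_t(x))$ and $z^*=z^{\pi^*}$. We measure the information missing at radius $r$ by

$$\eta_r=\sup_{i,t}\big(\operatorname{var}_{i,r}\pi^*_{i,t}+\operatorname{var}_{i,r}z^*_{i,t}\big).$$

Appendix A provides constants $\alpha\in(0,1]$ and $C_*,c_*>0$, depending only on $(L,k)$, such that

$$\alpha\,\partial_i^2Q_t^*\le1,\qquad 2\eta_r/\sigma\le C_*e^{-c_*r},\qquad\text{where }\sigma=\alpha/L.\tag{2}$$

A family $a=(a_{i,t}(y_i))$ defines the separable function $\sum_i(u_i-a_{i,t}(y_i))^2$. Its greedy policy is $\pi^a=\operatorname{Proj}a$, the coordinatewise projection onto the input intervals. We update $a$ by the projected policy-gradient step

$$(\Psi a)_{i,t}=\pi^a_{i,t}-\alpha\,\mathbb E_t^{\pi^a}\big[z^{\pi^a}_{i,t}\,\big|\,y_i\big].\tag{3}$$

Let $\phi=\pi^*-\alpha z^*$. First-order optimality gives $\pi^*=\operatorname{Proj}\phi$. The initial point $a^{(0)}_{i,t}$ is $\phi_{i,t}$ with the coordinates outside $B(i,r)$ frozen at arbitrary values. Write $a^{(n)}=\Psi^na^{(0)}$ and $\pi^{(n)}=\operatorname{Proj}a^{(n)}$.

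## IV. Performance Bounds

### A. Signalling Bound

For a family $v=(v_{i,t}(x))$, put

$$\|v\|_\pi^2=\sum_{t<T}\gamma^t\sum_i\mathbb E^\pi v_{i,t}(x_t)^2.$$

The central estimate bounds the total change in the agents' conditional expectations by the input energy spent to cause it. The deviating policy need not be mixing or close to the reference.

**Lemma 4.1.** *Let Assumption 1 hold and let $\bar\pi$ be mixing. There is a constant $\kappa$, depending only on $L$, $k$ and the mixing constants, with the following property. For any Markov policy $\pi$ and bounded functions with $\langle f_{i,t}\rangle_i\le\zeta$, the differences*

$$e_{i,t}=\mathbb E^\pi_t[f_{i,t}|y_i]-\mathbb E_t^{\bar\pi}[f_{i,t}|y_i]$$

*satisfy*

$$\|e\|_\infty\le\kappa\zeta\|\pi-\bar\pi\|_\infty,\qquad\|e\|_\pi\le\kappa\zeta\|\pi-\bar\pi\|_\pi.\tag{4}$$

The proof, in Appendix B, is where (D2) is overcome.

### B. Lower Bound on the Decentralized Cost

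**Theorem 4.2.** *Under Assumption 1, for every $r\ge0$ and every mixing $\bar\pi\in\Pi_r$,*

$$J^*\le\mathrm{LP}(\bar\pi)\le J_r.$$

*More precisely, every feasible point of (1) and every $\pi\in\Pi_r$ satisfy*

$$J(\pi)\ge\int V_0\,d\nu+\sum_{t<T}\gamma^t\,\mathbb E^\pi\big[\hat Q_t(x_t,u_t)-V_t(x_t)\big].\tag{5}$$

*Proof.* The choice $V=\hat Q=V^*$, $\lambda=0$, $\zeta=0$ is feasible and has value $J^*$.

Now take any feasible point and put $v=\pi-\bar\pi$. Since $v_{i,t}$ is a function of $y_i$, conditioning, Cauchy–Schwarz and (4) give

$$\Big|\sum_t\gamma^t\,\mathbb E^\pi\lambda_t^\top v_t\Big|\le\kappa\zeta\|v\|_\pi^2.$$

Insert this and (1) into the telescoping identity

$$J(\pi)=\int V_0\,d\nu+\sum_t\gamma^t\,\mathbb E^\pi[l_t+\gamma PV_{t+1}-V_t].$$

This proves (5), whose last sum is nonnegative. ∎

### C. Exactness and Online Performance

**Theorem 4.3.** *There are $\bar\eta>0$ and $r_0,C<\infty$, depending only on $(L,k)$, such that under Assumptions 1 and 2 every $r\ge r_0$ has $\eta_r\le\bar\eta$. Whenever $\eta_r\le\bar\eta$, the following statements hold, with $\kappa$ depending only on $(L,k)$.*

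*(i) The iterates converge to a policy $\pi^r\in\Pi_r$, with*

$$\|\pi^{(n)}-\pi^r\|_\infty\le C(1-\sigma/2)^n.$$

*All these policies are mixing.*

*(ii) The policy $\pi^r$ is globally optimal in $\Pi_r$, and is unique up to null sets. Every $\pi\in\Pi_r$ satisfies*

$$J(\pi)\ge J(\pi^r)+\frac1{8L}\|\pi-\pi^r\|_\pi^2.$$

*(iii) $\mathrm{LP}(\pi^r)=J_r$. This value is attained by a separable Q-function whose unique greedy policy is $\pi^r$.*

*(iv) Each iterate has the certificate*

$$\mathrm{LP}(\pi^{(n)})\le J_r\le J(\pi^{(n)})\le\mathrm{LP}(\pi^{(n)})+CN\Gamma(1-\sigma/2)^n.$$

Appendix C contains the proof. We note three points.

- The radius stays fixed as the network grows, and the gap is exactly zero. The difference $J_r-J^*$ need not vanish.
- The distribution that centers the prices in (1) is generated by the policy being certified. This resembles the circular choice of relevance weights discussed in [2], [5]. Iteration (3) resolves the circularity in the present setting.
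- Program (1) serves as a certificate. It need not be solved to run the iteration, since the proof constructs the required feasible points.

**Corollary 4.4.** *Let Assumptions 1 and 2 hold, with $\eta_r\le\bar\eta$.*

*(a) If the costs are time invariant and $T=\infty$, there is a stationary policy in $\Pi_r$ that is optimal in $\Pi_r$ when $\nu$ is its own invariant law.*

*(b) Fix $L,k,r$. Suppose $T<\infty$, $|\mathcal X_i|\le L$ and each $\mu_i$ is uniform. Suppose also that $a^{(0)}$ is given, that $l,p$ and their first derivatives can be evaluated, and that $\nu$ and its conditional laws can be sampled. Then $\operatorname{poly}(N,T,1/\epsilon)$ operations produce, with probability at least $0.99$, a policy $\pi\in\Pi_r$ with $J(\pi)\le J_r+\epsilon$.*

Appendix D contains the proof. The error in (b) is on the total cost of the network, as in Proposition 2.1.

## V. Particular Problem Classes

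### A. Weakly Coupled Costs

The next result has hypotheses on the data only. Let $b_{mj}$ be the supremum of $\mathbb P(g_m(x,u,\xi_m)\ne g_m(x',u',\xi_m))$ over pairs $(x,u)$, $(x',u')$ that differ only at agent $j$.

**Theorem 5.1.** *Let Assumption 1 hold, together with the Dobrushin condition $\sum_mb_{mj}\le1-1/L$ for all $j$. Suppose that*

$$l_{m,t}=l^0_{m,t}(x_m,u_m)+\varepsilon h_{m,t}(x,u),\qquad \partial_m^2l^0_{m,t}\ge1/L,\qquad\min_{u_m}l^0_{m,t}(x_m,u_m)=0\ \text{ for all }x_m.$$

*Here $h_{m,t}$ depends only on $B(m,1)$, and $l^0,h$ and their first two input derivatives are bounded by $L$. There is $\varepsilon_0(L,k)>0$ such that for $0\le\varepsilon\le\varepsilon_0$ the network is regular with a constant $L'(L,k)$, and the conclusions of Theorem 4.3 hold, with $L'$ in place of $L$, for every $r\ge0$.*

Appendix E contains the proof. The dynamic coupling in this theorem need only stay below the Dobrushin threshold.

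### B. Weakly Coupled Subsystems

Start from an uncoupled model satisfying Assumption 1, whose single-agent optimal Q-functions obey $\partial_m^2Q^0_{m,t}\ge1/L$. Perturb each density and cost by a term that depends on $B(m,1)$ and is bounded by $\varepsilon$, together with its first two input derivatives. For small $\varepsilon$ this model reduces to Theorem 5.1, with a larger $L$, in two steps.

First, add $\gamma PV^0_{m,t+1}-V^0_{m,t}$ to $l_{m,t}$, where $V^0_{m,t}$ is the single-agent value function. This changes $J$ by a constant. The density lower bound gives

$$\operatorname{osc}V^0_{m,t}\le2L+(1-1/L)\operatorname{osc}V^0_{m,t+1},$$

so these oscillations are at most $2L^2$. The new cost therefore has the required form, with $l^0=Q^0-V^0$.

Second, represent each transition as a draw from $\mu_m$ with probability $1/(2L)$, and otherwise by rejection sampling from the remaining density. Then $b_{jj}\le1-1/(2L)$, and $b_{mj}=O(\varepsilon)$ for the other neighbours.

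Thus the fully decentralized memoryless problem is solved exactly below a coupling threshold that is independent of $N$, $T$ and $\gamma$.

### C. Imitation of a Centralized Controller

Regularity does not require weak coupling. Let $\pi^\circ$ be any policy satisfying items 2 and 3 of Assumption 2, for dynamics as in Assumption 1. Take

$$l_{m,t}=(u_m-\pi^\circ_{m,t}(x))^2.$$

Then $V^*=0$, $Q^*=l$ and $\pi^*=\pi^\circ$, so the network is regular after enlarging $L$. For $r\ge r_0$, Theorem 4.3 gives the best radius-$r$ imitation of $\pi^\circ$, with the error measured along the imitator's own trajectories.

## VI. Conclusions

With a price of information, the Bellman inequality bounds the decentralized optimum itself. For regular networks the bound is exact at a size-independent radius, and separable Q-functions suffice to represent and certify the optimal memoryless policy.

The results do not cover policies with memory. They also exclude additive Gaussian noise on unbounded spaces, and hence the oscillator example in [5]. The constants have not been optimized. We do not know whether diagonal dominance can be weakened to strong convexity.

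## Appendix A. Locality and Mixing

Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line. They depend only on $L$, $k$ and the decay or mixing constants in the hypotheses. Polynomial growth implies that $\sum_je^{-cd(i,j)}\le C$, and that the convolution of two exponentially decaying kernels decays exponentially. We also use $\min(a,b)\le a^\vartheta b^{1-\vartheta}$ for $\vartheta\in[0,1]$.

The first lemma is a path coupling argument [19].

**Lemma A.1.** *Under Assumptions 1 and 2, for every $C_1,c_1>0$ there is $\delta_1>0$ such that all Markov policies with $\operatorname{osc}_j\pi_{i,t}\le C_1e^{-c_1d(i,j)}$ and $\|\pi-\pi^*\|_\infty\le\delta_1$ are mixing, with common constants.*

*Proof.* Under either $\pi$ or $\pi^*$, a single disagreement at $j$ causes one at $i$ in the next step with probability at most $M_{ij}=Ce^{-cd(i,j)}$. This is trivial for $d(i,j)\le1$, and follows from Assumption 1.3 otherwise. Changing coordinates one at a time gives the bound $\sum_jM_{ij}1\{x_j\ne x'_j\}$ for arbitrary states. Hence after at most $\tau$ steps, a single disagreement at $j$ causes one at $i$ with probability at most $C_2e^{-c_2d(i,j)}$.

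Next couple $\pi$ with $\pi^*$ from a common state. The largest single-agent disagreement probability after $n$ steps satisfies $\varpi_{n+1}\le C\varpi_n+C\delta_1$, so $\varpi_\tau\le C\delta_1$.

Fix two states that differ only at $j$. Let $w_i$ and $w_i^*$ be the disagreement probabilities at $i$ after $\tau$ steps under $\pi$ and $\pi^*$. Coupling all four trajectories gives $w_i\le w_i^*+C\delta_1$. For $0<\theta\le c_2/2$ it follows that

$$\sum_ie^{\theta d(i,j)}w_i\le e^{\theta R}\big(\tfrac12+C\delta_1|B(j,R)|\big)+C_2\sum_{i:\,d(i,j)>R}e^{-c_2d(i,j)/2}.$$

Choose $R$ large, and then $\theta$ and $\delta_1$ small, so that this is at most $3/4$.

Change coordinates one at a time again and use the triangle inequality for $d$. This shows that, from any pair of states, the weighted distance $\sum_ie^{\theta d(i,j)}1\{x_i\ne x_i'\}$ contracts in expectation by $3/4$ every $\tau$ steps. It grows by at most a factor $C$ over fewer steps. This proves mixing. ∎

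**Lemma A.2.** *Under Assumption 1, every bounded $f$ satisfies*

$$|\partial_iPf|+|\partial_i\partial_jPf|\le C[f].\tag{6}$$

*If $\pi$ is mixing, then also*

$$\big[\mathbb E^\pi(f(x_s)\mid x_t=\cdot\,)\big]\le Ce^{-c(s-t)}[f],\tag{7}$$

$$|\partial_iQ^\pi_t|\le C,\qquad|D_j\partial_iQ_t^\pi|\le Ce^{-cd(i,j)}.\tag{8}$$

*Proof.* Apply the product rule to $\prod_mp_m$, and telescope any difference over its factors. Then $\partial_iPf$ is a sum of at most $C$ integrals of $f$ against product signed measures of total variation at most $C$. Each product has a factor of zero mass with index in $B(i,1)$. The same holds for $D_j\partial_iPf$, whose products also have a zero-mass factor with index in $B(j,1)$, possibly the same one. An integral with a zero-mass factor at $m$ is bounded by $C\operatorname{osc}_mf$. This proves (6).

Inequality (7) follows from mixing and from $|f(x)-f(x')|\le\sum_i\operatorname{osc}_if\cdot1\{x_i\ne x'_i\}$.

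For (8), write $V_t^\pi=\sum_mV_{m,t}$, where $V_{m,t}$ accumulates the costs $l_{m,s}$. We have $\operatorname{osc}_il_{m,s}(\cdot,\pi_s(\cdot))\le Ce^{-cd(i,m)}$. Mixing and summation over $s$ give $\operatorname{osc}_jV_{m,t}\le Ce^{-cd(j,m)}$. By the first paragraph,

$$|\partial_iPV_{m,t}|\le Ce^{-cd(i,m)},\qquad|D_j\partial_iPV_{m,t}|\le Ce^{-c\max\{d(i,m),d(j,m)\}}.$$

Sum over $m$ and add the stage cost. ∎

We will often use the following consequence of (8). If $\pi$ is mixing and $\chi$ is a policy with $\operatorname{osc}_j\chi_{i,t}\le Ce^{-cd(i,j)}$, then

$$\operatorname{osc}_j\big(x\mapsto\partial_iQ_t^\pi(x,\chi_t(x))\big)\le Ce^{-cd(i,j)}.\tag{9}$$

Lemma A.1 applies to $\pi^*$ itself. Hence (8), (9) and $\operatorname{var}_{i,r}f\le\sum_{j\notin B(i,r)}\operatorname{osc}_jf$ prove (2).

## Appendix B. Proof of the Signalling Bound

Let $H(\rho,\bar\rho)=\|\sqrt\rho-\sqrt{\bar\rho}\|_{L^2}$ be the Hellinger distance. We use the standard inequalities $\|\rho-\bar\rho\|_{L^1}\le2H$ and $H^2\le\mathrm{KL}\le\chi^2$, and the fact that these divergences decrease under marginalization.

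**Lemma B.1.** *In the setting of Lemma 4.1, put $v=\pi-\bar\pi$. For $t\ge1$, let $\rho_{i,t,R}$ and $\bar\rho_{i,t,R}$ be the densities of $x_{B(i,R),t}$ under $\pi$ and $\bar\pi$. Then*

$$|\log(\rho_{i,t,R}/\bar\rho_{i,t,R})|\le C(1+R)^K\|v\|_\infty,\tag{10}$$

$$\sum_{1\le t<T}\gamma^t\sum_iH^2(\rho_{i,t,R},\bar\rho_{i,t,R})\le C(1+R)^K\|v\|_\pi^2.\tag{11}$$

*Proof.* Fix $i,t,R$, drop these indices, and write $B=B(i,R)$. For $s<t$ put $\Delta_{j,s}=t-s+d(i,j)$. Call the decision $(j,s)$ *near* if $\Delta_{j,s}\le\ell$ and *far* otherwise, where $\ell\ge R+2$ is chosen below.

Let $\tilde\pi$ use $\bar\pi$ for near decisions and $\pi$ for far ones, and let $\tilde\rho$ be its density. We compare $\pi$ with $\tilde\pi$ by a change of measure, and $\tilde\pi$ with $\bar\pi$ by coupling.

*Near decisions.* At any given state, $\pi$ and $\tilde\pi$ differ only in near decisions, of which there are at most $C\ell^{k+1}$. By Assumption 1.2, the logarithm of the ratio of their path densities up to time $t$ is bounded by $C\sum_{\rm near}|v_{j,s}(x_s)|$. Integrating out the other coordinates gives

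$$|\log(\rho/\tilde\rho)|\le C\ell^{k+1}\|v\|_\infty.\tag{12}$$

Also $\chi^2\big(p_m(\cdot|x,u)\,\|\,p_m(\cdot|x,u')\big)\le C\sum_{j\in B(m,1)}|u_j-u_j'|^2$. Let $\mathcal E$ be the relative entropy of the path law of $\pi$ with respect to that of $\tilde\pi$, up to time $t$. The chain rule gives

$$H^2(\rho,\tilde\rho)\le\mathcal E\le C\sum_{\rm near}\mathbb E^\pi v_{j,s}^2.\tag{13}$$

*Far decisions.* Let $x^{(s)}$ be coupled trajectories that follow $\tilde\pi$ before time $s$ and $\bar\pi$ from time $s$ on. The trajectories $x^{(s)}$ and $x^{(s+1)}$ agree up to time $s$, where they have the law generated by $\tilde\pi$. At time $s+1$ they differ at agent $m$ with conditional probability at most $L\sum|v_{j,s}|$, summed over far decisions with $j\in B(m,1)$. Afterwards both follow $\bar\pi$. Mixing and a union bound over $s$ therefore give

$$\mathbb P(\tilde x_{m,t-1}\ne\bar x_{m,t-1})\le C\sum_{\rm far}e^{-c(t-s+d(m,j))}\,\mathbb E^{\tilde\pi}|v_{j,s}|.$$

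At time $t-1$, all inputs that affect $B$ are near. Thus $\tilde\rho(w)=\mathbb EF_w(\tilde x_{t-1})$ and $\bar\rho(w)=\mathbb EF_w(\bar x_{t-1})$ for the same function

$$F_w(x)=\prod_{m\in B}p_m(w_m|x,\bar\pi_{t-1}(x)).$$

It takes values in $[L^{-|B|},L^{|B|}]$. It depends on states outside $B(i,R+1)$ only through the inputs in that ball. Hence $\operatorname{osc}_mF_w\le e^{C(1+R)^k}e^{-cd(i,m)}$, and

$$\frac{|\tilde\rho-\bar\rho|}{\min(\tilde\rho,\bar\rho)}\le e^{C_3(1+R)^k}\sum_{\rm far}e^{-2c_3\Delta_{j,s}}\,\mathbb E^{\tilde\pi}|v_{j,s}|,$$

with $C_3,c_3$ independent of $\ell$. Choose $\ell=(2+C_3/c_3)(1+R)^k$. Half of the exponential decay then absorbs the prefactor, and the right-hand side is at most

$$S=\sum_{\rm far}e^{-c_3\Delta_{j,s}}\,\mathbb E^{\tilde\pi}|v_{j,s}|.$$

Consequently $|\log(\tilde\rho/\bar\rho)|\le S$ and $H(\tilde\rho,\bar\rho)\le S$.

*Combination.* Since $S\le C\|v\|_\infty$, inequality (12) proves (10).

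The inputs are bounded, so $\mathbb E^{\tilde\pi}|v_{j,s}|\le\mathbb E^\pi|v_{j,s}|+C\sqrt{\mathcal E}$. Cauchy–Schwarz, (13) and the triangle inequality now give

$$H^2(\rho,\bar\rho)\le C\sum_{s<t}\sum_j\big(1\{\Delta_{j,s}\le\ell\}+e^{-c_3\Delta_{j,s}}\big)\,\mathbb E^\pi v_{j,s}^2.$$

For fixed $(j,s)$, these weights sum over $(i,t)$ to at most $C\ell^{k+1}\le C(1+R)^K$. Since $\gamma^t\le\gamma^s$, this proves (11). ∎

*Proof of Lemma 4.1.* At $t=0$ we have $e_{i,0}=0$. For $t\ge1$, first let $f$ depend only on $B(i,R)$, with $R\ge r$. Let $e$ be the corresponding difference of conditional expectations.

If $|\log(\rho/\bar\rho)|\le b$, the conditional densities given $y_i$ have logarithmic ratio at most $2b$. Their $L^1$ distance is then at most $2(1-e^{-2b})\le4b$, so

$$|e|\le4b\|f\|_\infty.\tag{14}$$

For the mean-square bound, let $\rho'$ have the $y_i$-marginal of $\rho$ and the conditional densities of $\bar\rho$. Then $H(\rho',\bar\rho)$ equals the distance between the two $y_i$-marginals, which is at most $H(\rho,\bar\rho)$. Therefore

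$$\mathbb E^\pi H^2\big(\rho(\cdot|y_i),\bar\rho(\cdot|y_i)\big)=H^2(\rho,\rho')\le4H^2(\rho,\bar\rho),$$

and so

$$(\mathbb E^\pi e^2)^{1/2}\le4\|f\|_\infty H(\rho,\bar\rho).\tag{15}$$

For general $f=f_{i,t}$, let $f^R$ be $f$ with the coordinates outside $B(i,R)$ frozen at one fixed reference state. Then

$$f=f^r+\sum_{R>r}(f^R-f^{R-1}),\qquad\|f^R-f^{R-1}\|_\infty\le\zeta R^{-K-2},$$

and the sum has finitely many nonzero terms. The term $f^r$ is a function of $y_i$ and contributes nothing to $e$. To each other term apply (10) with (14), or (11) with (15). The triangle inequality and $\sum_{R\ge1}R^{-K-2}(1+R)^K<\infty$ give (4). ∎

## Appendix C. Proof of Exactness

We prove Theorem 4.3. Let $\delta_0\in(0,1]$ be small, depending only on $(L,k)$, and set

$$\bar\eta=\sigma\delta_0/2,\qquad\delta=\min\{\delta_0,C_*e^{-c_*r}\}.$$

None of the constants $C,c$ below depends on $\delta_0$. By (2), $\eta_r\le\bar\eta$ for all $r$ beyond some $r_0(L,k)$. Moreover, $\eta_r\le\bar\eta$ implies $\eta_r\le\sigma\delta/2$.

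Consider the set

$$\mathcal A=\{a:\ |a_{i,t}(y_i)-\phi_{i,t}(x)|\le\delta\ \text{ for all }x,i,t\}.$$

It contains $a^{(0)}$ and is complete in the supremum norm. Let $\mathcal K=\{\pi^a:a\in\mathcal A\}$.

*Step 1: policies in $\mathcal K$.* Each $\pi\in\mathcal K$ satisfies $\|\pi-\pi^*\|_\infty\le\delta$. Its oscillation $\operatorname{osc}_j\pi_{i,t}$ is zero for $d(i,j)>r$, and is otherwise at most

$$Le^{-d(i,j)/L}+2C_*e^{-c_*d(i,j)}.$$

By Lemma A.1, for small $\delta_0$ these policies are mixing with common constants. This fixes $\kappa$.

We also have

$$\pi_{i,t}(x)\ne\pi^*_{i,t}(x)\quad\Longrightarrow\quad|z^*_{i,t}(x)|\le\delta/\alpha.\tag{16}$$

Indeed, if $\alpha|z^*_{i,t}(x)|>\delta$, then $\phi_{i,t}(x)$ lies more than $\delta$ outside $\mathcal U_i$. In that case $a_{i,t}$ projects to the same endpoint.

*Step 2: sensitivity of the value function.* We claim that for $\pi,\pi'\in\mathcal K$,

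$$[V_t^\pi-V_t^*]\le C\delta^{3/2},\qquad[V_t^\pi-V_t^{\pi'}]\le C\delta^{1/2}\|\pi-\pi'\|_\infty.\tag{17}$$

For any two policies, telescoping gives

$$V_t^\pi(x)-V_t^{\pi'}(x)=\sum_{s\ge t}\gamma^{s-t}\,\mathbb E^\pi\Big[\sum_if_{i,s}(x_s)\,\Big|\,x_t=x\Big],\tag{18}$$

where

$$f_{i,s}=(\pi_{i,s}-\pi'_{i,s})G_{i,s},\qquad G_{i,s}(x)=\int_0^1\partial_iQ_s^{\pi'}\big(x,\pi'_s(x)+\vartheta(\pi_s-\pi'_s)(x)\big)\,d\vartheta.$$

For policies in $\mathcal K\cup\{\pi^*\}$, (8) and (9) give $|G_{i,s}|\le C$ and $\operatorname{osc}_jG_{i,s}\le Ce^{-cd(i,j)}$.

First take $\pi'=\pi^*$. Then $|G_{i,s}-z^*_{i,s}|\le C\delta$ by (8), so $|f_{i,s}|\le C\delta^2$ by (16). Thus

$$\operatorname{osc}_jf_{i,s}\le C\min\{\delta^2,e^{-cd(i,j)}\},$$

which sums over $i$ to at most $C\delta^{3/2}$. Equations (7) and (18) prove the first claim. Together with (6) and (8), it yields

$$|\partial_i(Q_t^\pi-Q_t^*)|\le C\delta^{3/2},\qquad\sum_j|\partial_i\partial_j(Q_t^\pi-Q_t^*)|\le C\delta,\qquad\|z^\pi-z^*\|_\infty\le C\delta.\tag{19}$$

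Now take $\pi'\in\mathcal K$ and put $b=\|\pi-\pi'\|_\infty$. Wherever $\pi_{i,s}\ne\pi'_{i,s}$, one of them differs from $\pi^*_{i,s}$. Hence (8), (16) and (19) give $|f_{i,s}|\le C\delta b$.

For $d(i,j)>r$, only the factor $G_{i,s}$ depends on $x_j$. For $d(i,j)\le r$, we have $\delta\le C_*e^{-c_*d(i,j)}$. In both cases

$$\operatorname{osc}_jf_{i,s}\le Cb\min\{\delta,e^{-cd(i,j)}\}.$$

Summing over $i$ and using (7) and (18) proves the second claim.

Finally, (9), (19) and $\eta_r\le\delta$ give $\operatorname{var}_{i,R}z^\pi_{i,t}\le C\min\{\delta,e^{-cR}\}$ for $R\ge r$. Therefore

$$\langle z^\pi_{i,t}\rangle_i\le C\delta^{1/2}.\tag{20}$$

*Step 3: contraction.* By (2) and Assumption 2.1, the map $u\mapsto u-\alpha\nabla_uQ_t^*(x,u)$ is $(1-\sigma)$-Lipschitz in the supremum norm. For $\pi=\pi^a$ with $a\in\mathcal A$, (19) then gives

$$\|\pi-\alpha z^\pi-\phi\|_\infty\le(1-\sigma)\delta+C\delta^{3/2}.$$

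Conditioning $\phi_{i,t}$ on $y_i$ changes it by at most $\eta_r\le\sigma\delta/2$. Thus, for small $\delta_0$,

$$\|\Psi a-\phi\|_\infty\le(1-\sigma/4)\delta,\tag{21}$$

and $\Psi$ maps $\mathcal A$ into itself.

Let $\pi'=\pi^{a'}$ with $a'\in\mathcal A$, and put $b=\|\pi-\pi'\|_\infty\le\|a-a'\|_\infty$. We pass from $\Psi a$ to $\Psi a'$ by three changes.

- Changing the input from $\pi$ to $\pi'$, with the Q-function and conditional law fixed, contributes at most $(1-\sigma+C\delta)b$, by (19).
- Changing $Q^\pi$ to $Q^{\pi'}$ contributes at most $C\delta^{1/2}b$, by (6) and (17).
- Changing the conditional law contributes at most $C\delta^{1/2}b$, by (4) and (20).

For small $\delta_0$, the map $\Psi$ is therefore a contraction with factor $1-\sigma/2$. Let $\bar a$ be its fixed point and put $\pi^r=\pi^{\bar a}$. This proves (i).

*Step 4: the certificate.* Take $a\in\mathcal A$ and write

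$$\bar\pi=\pi^a,\qquad\bar z_{i,t}=\mathbb E^{\bar\pi}_t[z^{\bar\pi}_{i,t}|y_i],\qquad\lambda=z^{\bar\pi}-\bar z,\qquad v=u-\bar\pi_t(x).$$

By (20), $\lambda$ satisfies the last line of (1) with $\zeta=C\delta^{1/2}$. For small $\delta_0$ we have $\kappa\zeta\le1/(8L)$. By (19) and diagonal dominance we also have $\nabla_u^2Q_t^{\bar\pi}\succeq I/(2L)$. Consequently

$$V_t^{\bar\pi}+\sum_i\Big(\bar z_{i,t}v_i+\frac{v_i^2}{8L}\Big)\le l_t+\gamma PV_{t+1}^{\bar\pi}-\lambda_t^\top v-\kappa\zeta|v|^2.\tag{22}$$

Put $\varrho=\|\Psi a-a\|_\infty$ and $\pi^+=\operatorname{Proj}(\bar\pi-\alpha\bar z)$, so that $\|\pi^+-\bar\pi\|_\infty\le\varrho$. The projection inequality reads

$$\alpha\bar z_{i,t}(u_i-\pi^+_{i,t})\ge(\bar\pi_{i,t}-\pi^+_{i,t})(u_i-\pi^+_{i,t}).$$

Since $\bar z$ and the inputs are bounded, $\bar z_{i,t}v_i\ge-C_4\varrho$ for all $u_i\in\mathcal U_i$. Define

$$\beta_t=C_4N\varrho\sum_{t\le s<T}\gamma^{s-t},\qquad V_t=V_t^{\bar\pi}-\beta_t,\qquad\hat Q_t=V_t^{\bar\pi}-\gamma\beta_{t+1}+\sum_i\Big(\bar z_{i,t}v_i+\frac{v_i^2}{8L}\Big).$$

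The function $\hat Q_t$ is separable, and $\hat Q_t-V_t\ge|v|^2/(8L)$. By (22) this is a feasible point of (1), with value $J(\bar\pi)-C_4N\Gamma\varrho$.

At $a=\bar a$ we have $\varrho=0$. Then (5) proves (ii). The feasible point has value $J_r$, and $\hat Q_t$ is minimized exactly at $v=0$, which proves (iii). At $a=a^{(n)}$ we have $\varrho\le2\delta(1-\sigma/2)^n$, which proves (iv). ∎

## Appendix D. Proof of Corollary 4.4

(a) Restrict $\mathcal A$ to time-invariant families. In (3), condition under the invariant law of $\pi^a$. For each fixed network the transition density is bounded above and below. Thus this law is unique, and the state densities converge uniformly to its density. The first bound in (4) therefore passes to the limit $t\to\infty$, and Step 3 gives a time-invariant fixed point. When $\nu$ is its invariant law, it is also the fixed point of the original map $\Psi$. Theorem 4.3(ii) applies.

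(b) Each $a$ has $O(NT)$ entries. Differentiating the transition density shows that $z^\pi_{i,t}(x_t)$ is the conditional mean, given $x_t$, of

$$\partial_il_t(x_t,u_t)+\Big(\sum_{m\in B(i,1)}\partial_i\log p_m(x_{m,t+1}|x_t,u_t)\Big)\sum_{t<s<T}\gamma^{s-t}l_s(x_s,u_s).$$

This quantity is bounded by $CNT$. For $t\ge1$, every value of $y_i$ has probability at least $L^{-2|B(i,r)|}$. At $t=0$ we sample the conditional law directly. By Hoeffding's inequality and a union bound, polynomially many simulations evaluate all entries of each update within $\epsilon'$, with the required overall probability.

If $\epsilon'\le\sigma\delta/4$, the computed iterates remain in $\mathcal A$ by (21). After $n$ steps they are within $2\delta(1-\sigma/2)^n+2\epsilon'/\sigma$ of $\bar a$. By (8) and (18), $J(\pi)-J_r\le CNT\|\pi-\pi^r\|_\infty$. It suffices to take $\epsilon'=\min\{\sigma\delta/4,\,c\epsilon/(NT)\}$ and logarithmically many steps. ∎

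## Appendix E. Proof of Theorem 5.1

We propagate first and second differences through the Bellman equation. A related recursion is used in [16] for entropy-regularized problems.

Put $\beta=1-1/L$ and

$$\omega(n)=e^{-\theta n}(1+\theta n)^{-k-1},\qquad\omega_{ij}=\omega(d(i,j)).$$

Choose $\theta>0$ so small that $\beta\omega(n-2)\le\omega(n)$ for all $n\ge2$. Polynomial growth gives $\sum_m\omega_{im}\omega_{mj}\le C\omega_{ij}$.

For suitable constants $M,M'$, we show by backward induction that

$$\operatorname{osc}_jV_t^*\le M\varepsilon,\qquad|D_iD_jV_t^*|\le M'\varepsilon\,\omega_{ij}\quad(i\ne j).\tag{23}$$

These bounds hold at a finite terminal time. For $T=\infty$ they pass to the uniform limit of the finite-horizon values.

*Interaction term.* Assume (23) at time $t+1$. Write $Q_t^*=\sum_ml^0_{m,t}+W$, where $W=\varepsilon\sum_mh_{m,t}+\gamma PV^*_{t+1}$. Changing the pair $(x_j,u_j)$ changes $W$ by at most $C\varepsilon+\beta M\varepsilon$. Choose $M$ so that this is at most $M\varepsilon$.

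Consider a mixed difference of $W$ in the pairs $(x_i,u_i)$ and $(x_j,u_j)$. If $d(i,j)>2$, the two pairs affect disjoint transition factors and disjoint cost terms. Telescoping over the factors bounds the mixed difference by

$$\sum_{m,m'}b_{mi}b_{m'j}M'\varepsilon\,\omega_{mm'}\le\beta M'\varepsilon\,\omega_{ij}.\tag{24}$$

If $d(i,j)\le2$, the mixed difference is at most $2M\varepsilon$. Taking $M'=2M/(\beta\omega(2))$ makes the final bound in (24) valid for all $i\ne j$.

By (6), $|\partial_iW|\le C\varepsilon$. Suppose one or both of the differences above are replaced by input derivatives, now allowing $i=j$. The result is at most $C\varepsilon\omega_{ij}$, by (6) when $d(i,j)\le2$ and by the same telescoping otherwise. For small $\varepsilon$, the function $Q_t^*$ is therefore diagonally dominant with margin $1/(2L)$.

*Policy sensitivity.* Let $x,x'$ differ only on a set $I$ of one or two agents, and put $\Delta_m=|\pi^*_{m,t}(x)-\pi^*_{m,t}(x')|$. The input $\pi^*_{m,t}(x)$ minimizes

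$$u_m\mapsto l^0_{m,t}(x_m,u_m)+u_m\,\partial_mW(x,\pi_t^*(x)).$$

For $m\notin I$, strong convexity gives

$$\Delta_m\le C\varepsilon\sum_{j\in I}\omega_{mj}+C\varepsilon\sum_{j\notin I}\omega_{mj}\Delta_j.$$

Divide by $\sum_{j\in I}\omega_{mj}$, maximize over $m\notin I$, and use the convolution bound. For small $\varepsilon$ the last term can be absorbed, leaving

$$\Delta_m\le C\varepsilon\sum_{j\in I}\omega_{mj},\qquad m\notin I.\tag{25}$$

*Closing the induction.* If only $x_j$ changes, retain the other optimal inputs and choose $u_j$ to minimize the new $l^0_{j,t}$. That term becomes zero, so $\operatorname{osc}_jV_t^*\le M\varepsilon$.

For the second difference, let $x^{00},x^{01},x^{10},x^{11}$ be the four states obtained from two values of $x_i$ (first index) and two values of $x_j$ (second index). Let $u=\pi_t^*(x^{01})$ and $u'=\pi^*_t(x^{10})$. Let $S$ be the set of agents closer to $i$ than to $j$, with ties broken so that $i\in S$ and $j\notin S$. Use the input $(u_S,u'_{S^c})$ at $x^{00}$ and $(u'_S,u_{S^c})$ at $x^{11}$. The $l^0$ terms cancel, so

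$$V_t^*(x^{00})+V_t^*(x^{11})-V_t^*(x^{01})-V_t^*(x^{10})$$

is at most a mixed difference of $W$ between the blocks $S$ and $S^c$.

Expand this difference into pairs $(m,m')\in S\times S^c$. The pair $(i,j)$ contributes at most $\beta M'\varepsilon\omega_{ij}$. By (25), the other inputs change by at most $C\varepsilon\omega_{mi}$ in $S$ and $C\varepsilon\omega_{m'j}$ in $S^c$. The derivative bounds and the convolution bound show that all other pairs together contribute at most $C\varepsilon^2\omega_{ij}$. For small $\varepsilon$ the total is at most $M'\varepsilon\omega_{ij}$. Exchanging the two values of $x_i$ gives the opposite sign. This proves (23).

*Regularity.* Item 1 of Assumption 2 was shown above, and item 2 follows from (25). By the Dobrushin condition, Assumption 1.3 and (25), one disagreement produces at most $\beta+C\varepsilon\le1-1/(2L)$ disagreements on average in one step. Path coupling gives item 3.

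Finally, (25) gives $\operatorname{var}_{i,0}\pi^*_{i,t}\le C\varepsilon$. Since $z^*_{i,t}=\partial_il^0_{i,t}+\partial_iW$, evaluated at $\pi_t^*(x)$, we obtain $\eta_r\le\eta_0\le C\varepsilon$. For small $\varepsilon_0$, Theorem 4.3 applies at every radius. ∎

## Appendix F. Proof of Proposition 2.1

We use Barahona's theorem [20]. For subgraphs $(\mathcal V,E)$ of the two-layer grid $\mathbb Z^2\times\{0,1\}$ with signs $\varsigma_{ij}\in\{\pm1\}$, it is NP-hard to compute $\max_{a\in\{\pm1\}^{\mathcal V}}\sum_{ij\in E}\varsigma_{ij}a_ia_j$. We may delete isolated vertices.

Place a sender at $2i$ for each vertex $i$, and a receiver at $i+j$ for each edge $e=ij$. Use the $\ell_1$ distance. States are signs, inputs lie in $[-1,1]$, and all initial states equal one fair random sign $Z$. The next state of sender $i$ has mean $x_i/2$. That of receiver $e$ has mean $(u_i+\varsigma_{ij}u_j)/4$. Generate these states by thresholding independent uniform variables.

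Select one endpoint $i(e)$ of each edge. Take $\gamma=1$, $T=2$ and

$$l_0=\frac1{192}\sum_iu_i^2+\sum_eu_e^2,\qquad l_1=\sum_iu_i^2+\sum_e(u_e-x_{i(e)})^2.$$

Then $V^*=0$ and $Q^*=l$, and both assumptions hold with a fixed $L$.

At radius zero, sender $i$ initially plays $a_iZ+b_i$, where $|a_i|+|b_i|\le1$. Put

$$\bar a_e=(a_i+\varsigma_{ij}a_j)/4,\qquad\bar b_e=(b_i+\varsigma_{ij}b_j)/4.$$

At time one, receiver $e$ optimally plays the conditional mean of $x_{i(e)}$. Its expected cost is $1-\bar a_e^2/(4(1-\bar b_e^2))$. All remaining inputs are optimally zero.

Write $w_i=1-a_i^2$, so that $b_i^2\le w_i$. Since $|\bar a_e|,|\bar b_e|\le1/2$,

$$\frac{\bar a_e^2}{1-\bar b_e^2}\le\bar a_e^2+\frac{\bar b_e^2}3\le\bar a_e^2+\frac{w_i+w_j}{24}.$$

Replace each $b_i$ by zero and each $a_i$ by an independent sign of mean $a_i$, and reoptimize the receivers for each outcome. The expected new value of $\bar a_e^2$ is $\bar a_e^2+(w_i+w_j)/16$. Each receiver's expected cost thus falls by at least $(w_i+w_j)/192$, while each sender's cost rises by at most $w_i/192$. Every sender has an incident edge, so the optimum is attained with $b=0$ and $a\in\{\pm1\}^{\mathcal V}$. Hence

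$$J_0=\frac{|\mathcal V|}{192}+|E|-\frac1{32}\max_{a\in\{\pm1\}^{\mathcal V}}\sum_{ij\in E}(1+\varsigma_{ij}a_ia_j).$$

The maximum is an even integer, so an estimate of $J_0$ within $1/64$ determines it. ∎
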